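# Singular Radii of the Kanerva Model in All but $O(X^\varepsilon)$ of the Dimensions up to $X$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Kanerva model of dimension $n$ and activation radius $r<n$ has an inverse when $n$ is a power of two (Danforth, 1991). For every $\varepsilon>0$, this report determines exactly which radii give an inverse for all but $O_\varepsilon(X^\varepsilon)$ of the dimensions $n\le X$. Outside that exceptional set, every $r<n$ gives an inverse precisely when $n\equiv0,4,6\pmod 8$. The main step shows that all but finitely many integer zeros of binary Krawtchouk polynomials have degree or argument within $N^\varepsilon$ of $0$, $N/2$ or $N$, where $N$ is the length.

## 1.0 Introduction

The Kanerva model reads a memory indexed by $\{0,1\}^n$ by adding the contents of all locations within Hamming distance $r$ of an address. Arbitrary data can be recalled exactly when this operator, $A(n,r)$, has an inverse. Danforth (1991) used the parity of the eigenvalues to obtain an inverse whenever $n$ is a power of two and $r<n$.

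Which other dimensions allow every radius? In the remaining dimensions, which radii fail? How often does a failure occur that no simple formula predicts?

These are questions about integer zeros of Krawtchouk polynomials, as Diaconis and Graham (1985) observed for the Radon transform on the cube. Chihara and Stanton (1990) found a linear family of zeros and conjectured that it contains most of the nontrivial ones. Habsieger and Stanton (1993) found further, much sparser, infinite families. Each fixed degree $k\ge4$ has only finitely many nontrivial zeros (Krasikov and Litsyn, 1996; see Heo, Kiem and Lee, 2026, for a recent account). Some small degrees have been solved completely (Stroeker and de Weger, 1999).

The results here treat all degrees at once. Outside four explicit families there are only $O_\varepsilon(X^\varepsilon)$ zeros of length at most $X$. The number of dimensions up to $X$ that allow every $r<n$ is therefore $3X/8+O_\varepsilon(X^\varepsilon)$, whereas the powers of two supply about $\log_2X$.

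### 1.1 An example beyond the powers of two

Section 3.1 shows that $A(n,r)$ is singular exactly when $t^r$ is missing from some product $(1-t)^x(1+t)^y$ with $x+y=n-1$. For $n=6$ the coefficient lists are, up to signs,

$$(1,5,10,10,5,1),\qquad(1,3,2,2,3,1),\qquad(1,1,2,2,1,1).$$

Every $r<6$ gives an inverse, although parity cannot show this for $r=2,3$.

For $n=10$ the product $(1-t)^3(1+t)^6$ has no $t^2$ term. This failure belongs to one of the four families. For $n=68$ the product $(1-t)^{31}(1+t)^{36}$ has no $t^{23}$ term. This failure belongs to none of them, so some exceptional dimensions are unavoidable.

## 2.0 Overview

The method compares the size of the coefficient next to a zero with its possible prime factors.

Section 3.0 fixes notation and lists the four families.

Section 4.0 shows that the neighboring coefficient is large and restricts the primes dividing it.

Section 5.0 obtains a contradiction when degree and argument both stay a fixed proportion of $N$ away from $0$, $N/2$ and $N$.

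Section 6.0 shows that any other large zero forces many large greatest common divisors on a grid.

Section 7.0 proves a general inequality which makes these divisors spread evenly over the grid.

Section 8.0 shows that an even spread is impossible along an edge of the grid, and deduces the three theorems.

Section 9.0 summarizes the results.

## 3.0 Notation

### 3.1 Eigenvalues

Let $x+y=k+l=N$ with $x,y,k,l$ nonnegative integers, and put $d=y-x$. Define $K_j=K_j(x,y)$ by

$$f(t)=(1-t)^x(1+t)^y=\sum_jK_jt^j. \tag{EQ 1}$$

The Hadamard functions are a basis of eigenvectors of $A(n,r)$. The constant function has a positive eigenvalue. A function of Hamming weight $i\ge1$ has eigenvalue $\sum_{j\le r}K_j(i,n-i)=K_r(i-1,n-i)$. So for $r<n$ the operator is singular exactly when $K_r(x,y)=0$ for some $x+y=N=n-1$.

A *zero* is a triple $(N,k,x)$ with $K_k(x,y)=0$. The following identities are classical:

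$$(j+1)K_{j+1}=dK_j-(N-j+1)K_{j-1}, \tag{EQ 2}$$

$$yK_k(x+1,y-1)+xK_k(x-1,y+1)=(N-2k)K_k(x,y), \tag{EQ 3}$$

$$\sum_jK_j^2\Big/\binom Nj=2^N\Big/\binom Nx. \tag{EQ 4}$$

Since $K_N=\pm1$, (EQ 2) shows that $K_j$ and $K_{j+1}$ cannot both vanish for $0\le j\le N$.

### 3.2 Standard zeros

Zeros are preserved by the exchanges $x\leftrightarrow y$, $k\leftrightarrow l$ and $(k,l)\leftrightarrow(x,y)$. One may therefore arrange $k\le x\le y\le l$. If $x=y$, the zeros are the odd $k$. A zero with $k\le x<y$ is called *reduced*.

A zero is *standard* if the exchanges carry it to one in the following table. For $N\ge3$, the last column lists the resulting *standard radii* in dimension $n=N+1$.

| Length | Zero | Standard radii |
|---|---|---|
| $N$ even | $x=y$, $k$ odd | all odd $r$, and $N/2$ |
| $N=8h+1$ | $k=2h$, $x=4h-1$ | $2h,\ 4h-1,\ 4h+2,\ 6h+1$ |
| $N=s^2$ | $k=2$, $d=s$ | $2,\ N-2,\ (N\pm s)/2$ |
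| $3N-2=s^2$ | $k=3$, $d=s$ | $3,\ N-3,\ (N\pm s)/2$ |

The second row is the family of Chihara and Stanton. The last two come from $2K_2=d^2-N$ and $6K_3=d(d^2-3N+2)$.

Throughout, $p$ is a prime, $[\,\cdot\,]$ is an indicator, and $a^{\underline i}=a(a-1)\cdots(a-i+1)$.

## 4.0 The coefficient next to a zero

Fix a reduced zero and put $G=K_{k-1}\ne0$.

### 4.1 Size

The lower bound uses a Sonin-type monotone quantity. Put $u_j=K_j\binom Nj^{-1/2}$ and $\alpha_j=\sqrt{j(N-j+1)}$. Then (EQ 2) reads
$$\alpha_{j+1}u_{j+1}+\alpha_ju_{j-1}=du_j.$$
Apply this at an index $j<k$ maximizing $|u_j|$ among such indices. Since $u_k=0$, it gives $d\le2\alpha_{k-1}<2\alpha_k$. Thus $q_j=\alpha_j^2-d^2/4\ge1/4$ for $k\le j\le N/2$.

Set $S_j=(\alpha_ju_{j-1}-du_j/2)^2+q_ju_j^2$. The recurrence gives
$$S_0=0,\qquad S_k=\alpha_k^2u_{k-1}^2,\qquad S_{j+1}-S_j=(q_{j+1}-q_j)u_j^2=(N-2j)u_j^2.$$
Hence $u_j^2\le S_k$ for $j<k$. For $k\le j\le N/2$, the inequality $u_j^2\le S_j/q_j$ makes $S_j/q_j$ nonincreasing, so $u_j^2\le4S_k$. Finally $|u_{N-j}|=|u_j|$. With (EQ 4), this proves

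$$d^2<4kN,\qquad G^2\ge N^{-O(1)}\,2^N\binom Nk\Big/\binom Nx. \tag{EQ 5}$$

### 4.2 Prime factors

Let $U=\sum_{j<k}K_jt^j$. The operator $h\mapsto(1-t^2)h'-(d-Nt)h$ annihilates $f$ and sends $U$ to $(l+1)Gt^k$. Therefore
$$U-f=(l+1)G\,f\int_0^t\frac{s^k\,ds}{(1-s^2)f(s)}.$$
The integrand is a power series with integer coefficients. Comparing coefficients of $t^N$ gives

$$(l+1)G\ \text{ divides }\ \operatorname{lcm}(1,\dots,N). \tag{EQ 6}$$

Now let an odd prime $p$ divide $G$. Write $k=k_1p+k_0$ with $0\le k_0<p$, and likewise for $l,x,y$. Put
$$c=k_1+l_1-x_1-y_1\in\{-1,0,1\},$$
so that $x_0+y_0=k_0+l_0+cp$. Let $f_i=(1-t)^{x_i}(1+t)^{y_i}$.

Modulo $p$ we have $f=f_0(t)f_1(t^p)$, and $U/f_0$ has derivative zero. The poles of $U/f_0$ have order divisible by $p$ and less than $p$, so there are none. Thus $U=f_0(t)W(t^p)$ for a nonzero polynomial $W$. From $\deg U<k$ we get $\deg W<k_1-c$. From $t^{k+1}\mid f-U$ we get $t^{k_1+1}\mid f_1-W$. So if $c\ge0$, the coefficients of $f_1$ in degrees $k_1-c,\dots,k_1$ are divisible by $p$.

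If $p>2^{N/p}$, these coefficients are smaller than $p$ and must vanish. Two consecutive ones cannot vanish. Every such prime factor of $G$ therefore satisfies

$$c=-1,\qquad\text{or}\qquad c=0\ \text{ and }\ K_{k_1}(x_1,y_1)=0. \tag{EQ 7}$$

## 5.0 Zeros with $k$ and $d$ proportional to $N$

This section uses Chebyshev's method of counting prime factors. Suppose a sequence of reduced zeros has $N\to\infty$, $k/N\to\kappa>0$ and $d/N\to\delta>0$. Put
$$\xi=(1-\delta)/2,\qquad \eta=(1+\delta)/2,\qquad \lambda=1-\kappa,$$
so that $\kappa\le\xi<\eta\le\lambda$.

For real $u>0$, let $k_1,l_1,x_1,y_1$ be the integer parts of $\kappa/u,\lambda/u,\xi/u,\eta/u$. Let $Z$ be the set of $u$ satisfying (EQ 7), and $|Z|$ its measure.

Fix a large $M$. By (EQ 6) and the prime number theorem, primes up to $N/M$ contribute at most $N/M+o(N)$ to $\log|G|$. Larger primes occur at most once and obey (EQ 7), so they contribute at most $|Z|N+o(N)$. Let $M\to\infty$, and apply Stirling's formula to (EQ 5). With $H(z)=-z\log z-(1-z)\log(1-z)$, we obtain

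$$\Delta:=\log2+H(\kappa)-H(\xi)-2|Z|\le0. \tag{EQ 8}$$

The next two subsections show that in fact $\Delta>0$. They use the elementary integrals
$$\int_0^\infty[\lfloor z/u\rfloor\text{ odd}]\,du=z\log2,\qquad \int_0^\infty(\lfloor1/u\rfloor-k_1-l_1)\,du=H(\kappa).$$

### 5.1 The case $\delta\le\kappa$

Let $Z_0$ be the part of $Z$ where $c=0$. Then $\Delta=\int_0^\infty\Phi\,du$, where
$$\Phi=[k_1\text{ odd}]+[l_1\text{ odd}]-|c|-2[u\in Z_0].$$
When $c=0$, expanding $(1-t^2)^{x_1}(1+t)^{y_1-x_1}$ gives three facts.

- If $y_1=x_1$, then $K_{k_1}(x_1,y_1)$ vanishes exactly for odd $k_1$.
- If $y_1-x_1=1$, it does not vanish.
- If $y_1-x_1=2$, it can vanish only for $k_1=l_1$, which $k_1\le x_1<y_1\le l_1$ excludes.

It follows that $\Phi=0$ wherever $x_1=y_1$. Where $y_1-x_1=1$, we have $\Phi=-1$ if $k_1,l_1$ are both even, and $\Phi=1$ otherwise.

The set where $x_1\ne y_1$ is the union of the intervals $I_j=(\xi/j,\eta/j]$. The point $\delta$ lies in exactly one of them, $I_m$, and $m\ge2$. Put $V=\eta/m$, so that $\delta\le V<3\delta/2$. Above $V$ the union consists of the disjoint intervals $I_1,\dots,I_{m-1}$.

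On $I_1$ we have $(k_1,l_1)=(0,1)$, because $\lambda\le2\xi$. This interval contributes $\delta$.

For $1<j<m$, pair each $u$ in the left half of $I_j$ with $u'=u+\delta/(2j)$. If $\Phi=-1$ at both points, then $k_1+l_1\ge2j$ at $u$ and $k_1+l_1\le2j-2$ at $u'$. One of the even numbers $k_1,l_1$ would then drop by at least two. This is impossible, since $1/u-1/u'<\delta/u<1$. So $\int_{I_j}\Phi\ge0$.

On $(0,V]$, membership in $Z_0$ requires $y_1-x_1\ge3$, and hence $u<\delta/2$. On this interval, therefore,
$$\Phi\ge[k_1\text{ odd}]+[l_1\text{ odd}]-1-[u<\delta/2].$$
Also $\int_0^V[\lfloor z/u\rfloor\text{ odd}]\,du\ge V/3$ whenever $V\le2z$. For $V\ge z$ this follows from $\log2>2/3$. For $V\le z$ it suffices to check the points $V=z/j$ with $j$ even, where the integral is
$$z\Big(\frac1{j+1}-\frac1{j+2}+\cdots\Big)\ge\frac z{2j+2}\ge\frac V3.$$
Altogether $\Delta\ge\delta-V/3-\delta/2>0$.

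### 5.2 The case $\kappa<\delta$

Here $\kappa<1/3$. Let $\Omega$ be the set where $k_1+l_1=\lfloor1/u\rfloor-1$, so that $|\Omega|=H(\kappa)$.

**The part outside $\Omega$.** A point $u\in Z\setminus\Omega$ gives a zero $(m,k_1,x_1)$ with $m=\lfloor1/u\rfloor$. It has $k_1\ge1$, so $u<\delta$ and $x_1<y_1$. This forces $k_1\ge2$, and hence $m-1>2\lambda/\kappa$.

Distinct values of $m$ arising in this way differ by at least three. To see this, write $K_j$ for $K_j(x_1,y_1)$. By (EQ 2),
$$|K_{k_1+1}|>|K_{k_1-1}|>0,\qquad 0<|K_{k_1-2}|<2|K_{k_1-1}|.$$
Increasing $m$ by one or two multiplies the generating polynomial by $1\pm t$, $1-t^2$ or $(1\pm t)^2$. It increases $k_1$ by at most one, since an increase by two would also increase $l_1$. Up to sign, the new coefficient is one of
$$K_{k_1\pm1},\qquad K_{k_1-2},\qquad K_{k_1-2}\pm2K_{k_1-1},\qquad K_{k_1+1}\pm K_{k_1-1}.$$
None of these is zero. Summing $\frac1{m(m+1)}\le\frac13\big(\frac1{m-1}-\frac1{m+2}\big)$ over the values of $m$ now gives

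$$|Z\setminus\Omega|\le\kappa/(6\lambda). \tag{EQ 9}$$

**The part inside $\Omega$.** For $m\le\lambda/\kappa$, the interval $(\lambda/m,1/m]$ lies in $\Omega$ and has $(k_1,l_1)=(0,m-1)$. It meets $Z$ exactly where $x_1+y_1=m$. This is an interval $(\lambda/m,v_m]$, where $v_m=(1-\theta_m\kappa)/m$ and $0\le\theta_m\le1$. The remainder has length $\theta_m\kappa/m$. Since $\lambda\ge\eta$ and $\lambda/2>\xi$, we have $\theta_1=\theta_2=1$.

We claim that $\theta_m+\theta_{m+1}\ge\xi/\eta$ when $m+1\le\lambda/\kappa$. We may assume both terms are less than one. In passing from $v_m$ to $v_{m+1}$, exactly one of $x_1,y_1$ increases. As $\xi<\eta$, either possibility gives
$$m+1\le\frac\xi{v_m}+\frac\eta{v_{m+1}}\le\xi m\Big(1+\frac{\theta_m\kappa}\lambda\Big)+\eta(m+1)\Big(1+\frac{\theta_{m+1}\kappa}\lambda\Big),$$
and the claim follows.

Put $J=\lfloor\lambda/(2\kappa)\rfloor\ge1$ and $B=\sum_{j=2}^J1/j$. Pair the indices $2j-1$ and $2j$, and use $\xi/\eta\ge1-2\delta$. This gives $2|\Omega\setminus Z|\ge\kappa(3+(1-2\delta)B)$. Combining it with (EQ 9) and $\log2-H(\xi)\ge\delta^2/2$ yields

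$$\frac\Delta\kappa\ge3+(1-2\delta)B-\frac{H(\kappa)}\kappa-\frac1{3\lambda}+\frac{\delta^2}{2\kappa}. \tag{EQ 10}$$

If $J=1$, then $\kappa>1/5$ and the right side exceeds $3-2.51-0.5+0.1>0$.

If $J\ge2$, use the bounds
$$\frac1{2J+3}<\kappa\le\frac1{2J+1},\qquad \frac{H(\kappa)}\kappa\le1+\log\frac1\kappa,\qquad \frac{\delta^2}{2\kappa}-2\delta B\ge-2\kappa B^2.$$
They give
$$\frac\Delta\kappa\ge\Big(2+B-\log(2J+3)-\frac{2J+1}{6J}\Big)-\frac{2B^2}{2J+1}.$$
For $J=2,3,4,5$ this exceeds $0.037,\ 0.048,\ 0.049,\ 0.052$ respectively. The expression in parentheses increases with $J$ and exceeds $0.38$ at $J=6$. With $z=(2J+1)/3$ we have $B\le\log z$, so the subtracted term is at most $2(\log z)^2/(3z)\le8/(3e^2)<0.37$.

Thus $\Delta>0$ in every case, contradicting (EQ 8). We have proved:

> **Lemma 1.** Reduced zeros satisfy $\min(k,d)=o(N)$ as $N\to\infty$.

## 6.0 Zeros with $k$ or $d$ small

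### 6.1 Two families of curves

A reduced zero has *Type I* if $k\le d$, and *Type II* otherwise. To each type we attach a degree $D$, a weight $w$, a point $P$, integers $a,b$, polynomials $z_j$ in the coordinates of $P$, and a grid $\Gamma$. In both types the zero gives $z_0(P)=0$.

**Type I.** Put $D=k$, $w=2$, $P=(a,b)=(x,y)$ and $z_j=K_k(x+j,y-j)$. Let
$$\Gamma=\{Q\in\mathbb Z_{\ge0}^2:\ Q_1+Q_2<D\}.$$
As a polynomial in $j$, $z_j$ has degree $D$ and leading coefficient $(-2)^D/D!$. By (EQ 3),

$$A_jz_{j+1}+B_jz_{j-1}=C_jz_j, \tag{EQ 11}$$

with $A_j=y-j$, $B_j=x+j$ and $C_j=x+y-2k$.

**Type II.** Write $k=2a+\nu$ and $l=2b+\nu'$ with $\nu,\nu'\in\{0,1\}$. Put $D=(d-\nu-\nu')/2$, $w=1$ and $P=(k,l)$. Then $x=a+b-D$. Expanding $(1-t^2)^x(1+t)^d$ gives

$$K_k=\pm\frac{x!}{a!\,b!}F_\nu(k,l),\qquad F_\nu=\sum_{i=0}^D(-1)^i\binom d{2i+\nu}a^{\underline i}\,b^{\underline{D-i}}. \tag{EQ 12}$$

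Keeping $d$ fixed, put $z_j=F_{(\nu+j)\bmod2}(k+j,l-j)$. As a polynomial in $j$, $z_{2j}$ has degree $D$ and leading coefficient $\pm2^{d-1}$. Dividing (EQ 2) by the factorial factor gives (EQ 11) again, with $C_j=\pm d$. Up to signs and powers of two,
$$A_j=(k+j+1)^{[\nu+j\text{ even}]}(l-j)^{[\nu'+j\text{ even}]},$$
$$B_j=(k+j)^{[\nu+j\text{ even}]}(l-j+1)^{[\nu'+j\text{ even}]}.$$
The grid consists of two triangles:
$$\Gamma=\Gamma^+\cup\big(-(1,1)-\Gamma^+\big),\qquad \Gamma^+=\{Q\in(\nu,\nu')+2\mathbb Z_{\ge0}^2:\ Q_1+Q_2\le2D\}.$$

In both types (EQ 11) is a polynomial identity in $P$, and $|\Gamma|=D^2/w+O(D)$.

### 6.2 Common divisors come from the grid

Let $D\ge1$, and let $O$ be a discrete valuation ring in which $1,\dots,10D$ are units. Suppose $P\in O^2$, $z_0(P)=0$, and $z_1(P)$ is a nonunit.

Take a $D$-th finite difference. In Type I, any $D+1$ consecutive $z_j$ include a unit. In Type II, any $D+1$ consecutive $z_{2j}$ include a unit.

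Let $s'\ge1$ be least with $A_{s'}$ a nonunit, and let $s\ge0$ be least with $B_{-s}$ a nonunit. By (EQ 11), all of $z_{-s},\dots,z_{s'}$ are nonunits. So $s$ and $s'$ exist, with $s+s'<D$ in Type I and $s+s'\le2D$ in Type II.

Work modulo the maximal ideal. In Type I, $P\equiv(s,s')$. In Type II, either $k\equiv-1-s'$ or $l\equiv s'$, and either $k\equiv s$ or $l\equiv-1-s$. Since $s+s'+1$ is a unit, $P\equiv(s,s')$ or $P\equiv(-1-s',-1-s)$. The parity conditions in $A_j,B_j$ show that in every case $P\equiv Q$ for some $Q\in\Gamma$.

Exactly one linear factor of $A_1\cdots A_{2D}$ is now a nonunit, and it is a coordinate of $P-Q$. By (EQ 11), $z_1$ divides $A_1\cdots A_{2D}\,z_j$ for $0\le j\le2D$, and one of these $z_j$ is a unit. So $z_1$ divides that coordinate. The product $B_0\cdots B_{-2D}$ treats the other coordinate in the same way.

> **Lemma 2.** Under these assumptions, $z_1(P)$ divides both coordinates of $P-Q$ for some $Q\in\Gamma$.

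### 6.3 Mass on the grid

Fix $\varepsilon>0$. Suppose there are infinitely many reduced zeros with $\min(k,d)>N^\varepsilon$, and take a sequence of them of one type. By Lemma 1 and (EQ 5),
$$\beta:=\log(N/D)\to\infty,\qquad x\sim N/2.$$
Constants in terms written $O(D)$ may depend on $\varepsilon$.

For $Q\in\Gamma$, let $g_Q$ be the part of $\gcd(P_1-Q_1,P_2-Q_2)$ composed of primes above $10D$. The $g_Q$ are pairwise coprime. Call $\mu_Q=\log g_Q$ the *mass* at $Q$, and write $\mu(S)$ for the total over a set $S$. By Lemma 2, the part of $z_1(P)$ composed of primes above $10D$ divides $\prod g_Q$.

In Type I, differentiating $f$ gives $yz_1=-(l+1)G$. In Type II, put $a'=\lfloor(k+1)/2\rfloor$, $b'=\lfloor(l-1)/2\rfloor$ and $D'=a'+b'-x$, so that $|D'-D|\le1$. Then
$$\frac{z_1}{D'!}=\pm\frac{(l+1)G}{k+1}\binom{x+D'}{D'}\Big/\binom{a'+b'}{a'},\qquad \binom{a'+b'}{a'}^2\le\binom N{k+1}.$$

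Consider $z_1$ in Type I and $z_1/D'!$ in Type II. By (EQ 5), the logarithm of its absolute value is at least $D\beta/w-O(D)$. By (EQ 6), each prime contributes at most $2\log N$ to this logarithm. There are $O(D/\log N)$ primes below $10D$. Hence

$$\mu(\Gamma)\ge D\beta/w-O(D). \tag{EQ 13}$$

There is a simple upper bound for bands. Let $\Lambda$ be one of the forms $Q_1$, $Q_2$, $Q_2\pm Q_1$. Take $h\le10D$ consecutive lines $\Lambda=c$, with integers $c=O(D)$, none passing through $P$. The $g_Q$ on these lines have product dividing $\prod_c(\Lambda(P)-c)/h!$. So

$$\mu(\text{band})\le h\log(1+|\Lambda(P)|/D)+O(D). \tag{EQ 14}$$

Put $R=(N/D)^{1/5}$. We claim that eventually

$$a\ge DR,\qquad b-a\ge DR. \tag{EQ 15}$$

In Type I only the second inequality could fail. Then $2D-1$ diagonal lines cover $\Gamma$ and give $\mu(\Gamma)\le\frac25D\beta+O(D)$. In Type II, a failure lets us cover $\Gamma$ by at most $4D+2$ vertical or diagonal lines, giving $\mu(\Gamma)\le\frac45D\beta+O(D)$. Both bounds contradict (EQ 13).

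A covering line can pass through $P$ only in Type II with $l-k=2D$. That line is the last of its band and contains at most two grid points, of mass $O(\log N)$, so the conclusion is unchanged.

## 7.0 Greatest common divisors on a grid

Greatest common divisors are heights on a blow-up (Silverman, 2005), and auxiliary polynomials bound them away from an exceptional subvariety (see Barrios, 2024). Here a bound is needed at one prescribed point. It will be obtained by allowing small translations.

Fix $w\in\{1,2\}$, $C\ge1$ and a rational $\theta\in(0,1/2)$. In this section constants depend only on these, and $D$ is large. Give the variables $X_1,X_2$ degrees $1,w$.

Let $\varphi:\mathbb Z^2\to[0,1]\cap\mathbb Q$ be supported in $[-CD,CD]^2$, and let $0<E\le CD$ be rational. Assume:

1. $\sum\varphi(Q)^2\le E^2/w$.
2. The sum of $\varphi$ along any line is at most $E$. Along a line $X_1=\text{const}$ it is at most $E/w$.
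3. For each $B\ge1$ there are at most $CB$ lines, off which $\varphi(Q+s)=\varphi(Q)$ for all $s\in2\mathbb Z^2$ with $\|s\|_\infty\le B$.

Let $P\in\mathbb Z^2$ satisfy $\|P\|_\infty>(C+1)D$, $|P_1|\le DY$ and $|P_2|\le DY^w$, where $Y\ge1$. For finitely many $Q\in\mathbb Z^2$, let $g_Q$ be pairwise coprime positive integers, free of primes up to $D$, with $P\equiv Q\pmod{g_Q}$.

### 7.1 A polynomial that does not vanish

Let $\mathcal C$ be an irreducible complex affine curve of weighted degree $e$, with multiplicity $n_Q$ at $Q$. We first show that, uniformly in $\mathcal C$,

$$\sum\varphi(Q)n_Q\le Ee/w+o(De). \tag{EQ 16}$$

For a line this is assumption 2. Any other curve differs from all its nonzero translates. Bézout's theorem in the weighted plane $\mathbb P(1,1,w)$ then gives
$$\sum_Qn_Qn_{Q+s}\le e^2/w\qquad(s\ne0).$$
Also the $n_Q$ sum to at most $e$ on each line. Hence $\sum n_Q^2=O(De^2)$ on a box of side $O(D)$.

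Put $B_0=\lceil D^{3/4}\rceil$, and let $\bar n_Q$ be the average of $n_{Q+s}$ over $s\in2\mathbb Z^2\cap[0,2B_0)^2$. Expanding the square gives
$$\sum_{Q\in\operatorname{supp}\varphi}\bar n_Q^2\le e^2/w+O(De^2/B_0^2)=(1+o(1))e^2/w.$$
By Cauchy–Schwarz, $\sum\varphi(Q)\bar n_Q\le(1+o(1))Ee/w$. By assumption 3, replacing $\bar n_Q$ by $n_Q$ changes this sum by $O(B_0e)$. This proves (EQ 16).

Blow up $\mathbb P(1,1,w)$ at the support of $\varphi$, with exceptional curves $\mathcal E_Q$. Let $\mathcal H$ be the class of degree one, so that $\mathcal H^2=1/w$. Consider
$$L=(E+\theta D/2)\mathcal H-\sum\varphi(Q)\mathcal E_Q.$$
Assumption 1 gives $L^2>0$. The class $L$ is positive on the exceptional curves and on the curve at infinity. By (EQ 16) it is positive on every other curve. The Nakai–Moishezon criterion shows that $L$ is ample, so its large and sufficiently divisible multiples $mL$ have no base points.

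Put $B=\lfloor\theta D/4\rfloor$ and $\mathcal S=2\mathbb Z^2\cap[0,2B)^2$. A general section of $mL$ gives a polynomial $W_0\in\mathbb Q[X_1,X_2]$ with these properties:

- its weighted degree is at most $m(E+\theta D/2)$;
- its multiplicity at each $Q$ is at least $m\varphi(Q)$;
- it has no zero on $P+\mathcal S$.

### 7.2 A polynomial with small coefficients

Let $\mathcal W$ be the space of rational polynomials with these multiplicities and with weighted degree at most $mE'$, where $E'=E+3\theta D/4$. Let $\mathcal W'$ be the subspace vanishing to order at least $\theta m$ at every point of $P+\mathcal S$.

A nonzero polynomial vanishing to order $\theta m$ on a $B\times B$ product set has total degree at least $\theta mB$. So the products of $W_0$ with polynomials of smaller total degree form a subspace of $\mathcal W$ meeting $\mathcal W'$ only in zero. Hence $\mathcal W'$ has codimension $\gg m^2D^2$ in $\mathcal W$.

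To control coefficients we use Fel'dman's polynomials,
$$\Psi_i(X)=\binom XD^{\lfloor i/D\rfloor}\binom X{i\bmod D}.$$
Put $L_D=\operatorname{lcm}(1,\dots,D)=\exp(O(D))$. At an integer $X$, the number $L_D^{\,\rho}\Psi_i^{(\rho)}(X)/\rho!$ is an integer. This follows from Vandermonde's identity and the formula $\binom Tj=\pm\frac Tj\prod_{0<h<j}(1-T/h)$. Cauchy's estimate on a unit circle gives
$$|\Psi_i^{(\rho)}(X)|/\rho!\le(3+3|X|/D)^{i+D}.$$

Use the basis $\Psi_i(X_1)\Psi_j(X_2)$ with $i+wj\le mE'$, which has $O(m^2D^2)$ elements. In this basis $\mathcal W$ is defined by linear equations with integer coefficients of size $\exp(O(mD))$.

Bombieri and Vaaler (1983) proved that the kernel of an integer matrix $M$ with independent rows has a basis of integer vectors whose sup norms have product at most $\sqrt{\det MM^T}$. Here the logarithms of these norms sum to $O(m^3D^3)$. For a large enough constant $C'$, the number of logarithms exceeding $C'mD$ is less than the codimension of $\mathcal W'$. So some $W\in\mathcal W\setminus\mathcal W'$ has integer coordinates of size $\exp(O(mD))$.

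Some divided derivative of $W$, of order less than $\theta m$, is nonzero at some $P+s$ with $s\in\mathcal S$. Multiplied by $L_D^m$, its value is a nonzero integer of size at most $\exp(O(mD))\,Y^{mE'+3D}$. Taylor expansion at $Q+s$ shows that this integer is divisible by $g_Q^{m(\varphi(Q+s)-\theta)}$ whenever the exponent is positive. Taking logarithms, with $m$ large, gives:

> **Lemma 3.** Under the assumptions of this section, there is $s\in2\mathbb Z^2$ with $\|s\|_\infty\le\theta D$ such that
> $$\sum_Q(\varphi(Q+s)-\theta)\log g_Q\le(E+\theta D)\log Y+O(D).$$

## 8.0 Inverse of the Kanerva model

### 8.1 Mass along an edge

Return to the sequence of zeros in section 6.3. Fix a small rational $\sigma>0$ and put $I=\lfloor\sigma D\rfloor$. Let $\Gamma_1$ be the part of $\Gamma$ on the rows $Q_2=j$ in Type I, or $Q_2=\nu'+2j$ in Type II, where $0\le j<I$. Then
$$|\Gamma_1|=(\sigma-\sigma^2/2)D^2+O(D).$$

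We apply Lemma 3. In Type I use the coordinates $(X_1,X_2)=(Q_2-Q_1,Q_2)$ and $Y=2\sqrt{N/D}$, which (EQ 5) permits. In Type II use the original coordinates and $Y=N/D$. In both types $\log Y=\beta/w+O(1)$. Take
$$E=D(1-w\sigma^2+2w\sigma^3),\qquad \tau=3\sigma^2,\qquad \theta=\sigma^3.$$

Define the *capacity* of a line to be $D/2$ if it is parallel to the diagonal $Q_1=Q_2$ in Type I, and $D$ otherwise. A line of primitive direction $(h_1,h_2)$ meets each triangle of $\Gamma$ in at most
$$1+D/\max(|h_1|,|h_2|,|h_1+h_2|)$$
points. In Type II it can meet both triangles only if its slope is positive. So no line contains more than its capacity plus two points. Moreover, a line containing more than $1-\tau$ times its capacity is parallel to, and within $O(\tau D)$ of, a side of a triangle or the diagonal.

Define $\varphi=1-\sigma$ on $\Gamma_1$. Put $\varphi=1-\tau$ at the other grid points in these bands of width $O(\tau D)$. Put $\varphi=1$ on the rest of $\Gamma$, and $\varphi=0$ off $\Gamma$.

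Assumption 2 holds because $1-\tau<E/D$. Assumption 1 holds because
$$\sum\varphi^2\le|\Gamma|-(2\sigma-\sigma^2)|\Gamma_1|\le D^2(1/w-2\sigma^2+2\sigma^3)+O(D)\le E^2/w.$$
Assumption 3 holds with an absolutely bounded number of bands of the kind in (EQ 14). By (EQ 15), none of these bands contains $P$.

By (EQ 14), the translation $s$ changes $\sum\varphi(Q)\mu_Q$ by $O(\theta D\beta)+O(D)$. The weights $1-\tau$ cost $O(\tau^2D\beta)+O(D)$. Lemma 3 therefore gives
$$(1-\theta)\mu(\Gamma)-\sigma\mu(\Gamma_1)\le\big(1/w-\sigma^2+O(\sigma^3)\big)D\beta+O_\sigma(D).$$
Now use (EQ 13). With an absolute constant in $O(\sigma)$,

$$\mu(\Gamma_1)\ge(1-O(\sigma))\,I\beta-O_{\sigma,\varepsilon}(D). \tag{EQ 17}$$

### 8.2 Primes that miss the grid

Let $\mathcal P$ be the set of primes $p>10D$ that divide some $b-j$ with $0\le j<I$, but no $a-i$ with $0\le i\le D$. We show that eventually

$$\sum_{p\in\mathcal P}\log p\ge c_\varepsilon I\beta, \tag{EQ 18}$$

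where $c_\varepsilon>0$ does not depend on $\sigma$. Note that $N/5\le b\le N$.

**The range $D\ge N^{0.9}$.** For each integer $1\le m\le\sqrt R$, consider the primes in $((b-I)/m,\,b/m]$. The prime number theorem holds in intervals $(z,z+h]$ with $z^{2/3}\le h\le z$ (Ingham, 1937). So these primes have $\sum\log p\ge I/(2m)$. They exceed $10D$, and different $m$ give different primes.

If one of them divides some $a-i$, then $m(a-i)/(b-j)$ is an integer. Hence $ma/b$ is within $O(mD/N)$ of an integer. By (EQ 15), $a/b$ is at least $RD/N$ from every integer, so this cannot happen for two consecutive $m$. Summing over the other $m$ proves (EQ 18).

**The range $D<N^{0.9}$.** We use the equidistribution of reciprocals of primes, as Matomäki, Radziwiłł, Shao, Tao and Teräväinen (2022) did for Singmaster's problem. The estimate needed is the following form of a theorem of Jutila (1974), also contained in Sander (1992). For each $A$ there is $\rho>0$ such that

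$$\sum_{M<p\le2M}e^{2\pi iT/p}\log p\ll_AM^{1-\rho}\qquad(M^{1.01}\le|T|\le M^A). \tag{EQ 19}$$

Take $A=2+2/\varepsilon$. Choose $0<\gamma<0.004$ with $(1+2\gamma)(1-\rho)<1$, and let $D^{1+\gamma}\le M\le D^{1+2\gamma}$. Give each prime in $(M,2M]$ the nonnegative weight $(1-\cos(2\pi a/p))\log p$.

By (EQ 15), both $a$ and $b-a$ exceed $D^{1.02}$. So (EQ 19) applies to $T=a$, and to $T=hb$ and $T=hb\pm a$ for $1\le h\le M$. The total weight is thus $(1+o(1))M$. By the Erdős–Turán inequality, the primes for which $b/p$ has fractional part below $I/(2M)$ have weight
$$(1/2+o(1))I+O(M^{1-\rho}\log M)=(1/2+o(1))I.$$

All these primes divide $b^{\underline I}$. Those that also divide some $a-i$ have total weight $O((D/M)^2I\log N)=o(I)$. Each weight is at most $2\log p$, so the primes of $\mathcal P$ in $(M,2M]$ have $\sum\log p\ge I/5$. There are $\gg_\varepsilon\log N$ disjoint intervals of this kind, which proves (EQ 18).

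The product of the $g_Q$ over $\Gamma_1$ divides $\binom bI$ and has no factor in $\mathcal P$. Every prime of $\mathcal P$ also divides $\binom bI$. Hence
$$\mu(\Gamma_1)\le(1-c_\varepsilon)I\beta+O(D).$$
For small fixed $\sigma$ this contradicts (EQ 17), because $\beta\to\infty$. The sequence assumed in section 6.3 cannot exist.

> **Theorem 1. For every $\varepsilon>0$, all but finitely many zeros $(N,k,x)$ satisfy**
> $$\min\big(k,\ N-k,\ x,\ N-x,\ |N-2k|,\ |N-2x|\big)\le N^\varepsilon.$$

### 8.3 Counting the remaining zeros

Apart from $O_\varepsilon(1)$ exceptions, a reduced zero with $N\le X$ is now an integer point on one of $O(X^\varepsilon)$ curves $z_0=0$ with $1\le D\le X^\varepsilon$.

An absolutely irreducible plane curve of degree $e$ over $\mathbb Q$ has

$$O\big(e^3X^{1/e}(\log X+e)\big) \tag{EQ 20}$$

integer points of size at most $X$ (Castryck, Cluckers, Dittmann and Nguyen, 2020, Theorem 3). The same bound holds for a curve not defined over $\mathbb Q$, by intersecting it with a conjugate. Components of degree above $1/\varepsilon$ thus contribute $O_\varepsilon(X^{O(\varepsilon)})$ points in all.

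**Leading forms.** In Type I give $d,y$ degrees $1,2$. By (EQ 2), the leading form of $k!K_k$ is $(2y)^{k/2}\mathrm{He}_k(d/\sqrt{2y})$, where $\mathrm{He}_k$ is the Hermite polynomial. It is a product of distinct factors $d^2-cy$, together with $d$ when $k$ is odd. Consecutive Hermite polynomials have no common root, so this form is coprime to the leading form of
$$z_1-z_0=-2K_{k-1}+2K_{k-2}-\cdots.$$

In Type II put $l/k=\cot^2\vartheta$ with $0<\vartheta<\pi/2$. The leading form of $F_0$ has its roots where $\cos d\vartheta=0$, and that of $F_1$ where $\sin d\vartheta=0$. These forms are also squarefree and coprime.

**Components of degree between $2$ and $1/\varepsilon$.** Let $\mathcal C$ be such a component. Coprimality of the leading forms and Bézout's theorem show that $z_1$ has at least $(D-1)/2$ zeros, counted with order, on the normalization of the affine curve $\mathcal C$.

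Apply Lemma 2 to the local rings of this normalization. All these zeros lie over $\Gamma$. Their orders over one point $Q$ sum to at most the multiplicity of $\mathcal C$ at $Q$, which is at most $1/\varepsilon$. So $\mathcal C$ contains at least $\varepsilon(D-1)/2$ grid points. But (EQ 20) allows only $O_\varepsilon(D^{1/2}\log 2D)$. Hence $D=O_\varepsilon(1)$, and there are only finitely many such components.

By Siegel's theorem (see Serre, 1997), a fixed irreducible affine curve with at least two places at infinity has $O(\log X)$ integer points of size at most $X$. It remains to find the components whose leading form has just one irreducible factor. These include all lines.

**Type I.** The exchange $x\leftrightarrow y$ preserves $K_k$ up to sign, and preserves the leading form of such a component up to sign. Since the leading form of $K_k$ is squarefree, the exchange preserves the component. It is therefore $d=0$ or a parabola $d^2=cN+c'$.

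For a parabola, set $x=0$. Then $y^2-cy-c'$ divides $\binom yk$, so its roots are integers $0\le u<v<k$. At $(0,v)$ the ratio $|\partial_x/\partial_y|$ must be the same for the parabola as for $K_k$. Differentiating (EQ 1) turns this into
$$\frac{3v+u}{v-u}=k\binom{k-1}v\sum_{j=0}^v\binom vj\frac1{k-j}.$$
The left side is at most $4v-1$. Suppose $k\ge4$. The right side is at least $3\cdot2^v$ if $v\le k-2$, and equals $2^k-1$ if $v=k-1$. Both values exceed $4v-1$. So $k\le3$, and the zeros are standard.

**Type II.** The component is a line $b=\rho a+c$, where $\rho=\cot^2\vartheta$ and $\vartheta\in\pi\mathbb Q$. If it has two integer points, then $\cos2\vartheta$ is rational, so $\rho\in\{1/3,1,3\}$. Setting $a=0$ in (EQ 12) shows that $c\in\{0,\dots,D-1\}$.

At $(a,b)=(0,c)$ we have $\rho=|\partial_aF_\nu/\partial_bF_\nu|$. All nonzero terms of $\partial_aF_\nu$ there have the same sign. Keeping only the term $i=D-c$ gives
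$$\rho\ge\binom d{2(D-c)+\nu}\Big/\binom d\nu,$$
with equality exactly when $c=0$.

Suppose $c\ge1$. Then $2\le2(D-c)+\nu\le d-2$. For $\nu=0$ this gives $\rho>6$. For $\nu=1$ it gives $d\ge5$ and $\rho>(d-1)/2$, so $\rho=3$ and $d\le6$. Then $\sin(d\pi/6)=0$ forces $d=6$, where the inequality reads $\rho>20/6$. Each case is impossible.

Hence $c=0$. If $d$ is even, then $\rho=1$ and the line is $k=l$, which carries no reduced zero. If $d$ is odd, then $\rho=d$ or $1/d$, so $d=3$. Since $k<l$, this gives $(k,l)=(2h,6h+1)$, which is standard.

As $\varepsilon$ was arbitrary, we have proved:

> **Theorem 2. For every $\varepsilon>0$, the number of nonstandard zeros with $N\le X$ is $O_\varepsilon(X^\varepsilon)$.**

Each nonstandard zero affects just one dimension, $n=N+1$. Every $n\ge3$ that is odd or congruent to $2$ modulo $8$ has a standard zero. For odd $N$, each of the last three rows of the table forces $N\equiv1\pmod8$, because odd squares are $1$ modulo $8$. Section 3.1 now gives the result for the Kanerva model.

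> **Theorem 3. For every $\varepsilon>0$, the following holds for all but $O_\varepsilon(X^\varepsilon)$ of the dimensions $n\le X$. The Kanerva model with radius $r<n$ has an inverse if and only if $r$ is not a standard radius. In particular, it has an inverse for every $r<n$ if and only if $n\equiv0,4,6\pmod8$.**

## 9.0 Summary and conclusions

### 9.1 Krawtchouk zeros

All but finitely many zeros lie within $N^\varepsilon$ of the boundary or the central lines. Adding up the standard families, Theorem 2 shows that the number of reduced zeros with $N\le X$ is

$$\frac X8+\Big(1+\frac2{\sqrt3}\Big)\sqrt X+O_\varepsilon(X^\varepsilon). \tag{EQ 21}$$

The first term is the one predicted by Chihara and Stanton.

### 9.2 The Kanerva model

Outside $O_\varepsilon(X^\varepsilon)$ of the dimensions up to $X$, the table in section 3.2 lists every radius $r<n$ at which total recall fails. At every other radius $r<n$ in those dimensions, Danforth's spectral formula for the inverse is a valid write rule.

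### 9.3 Conclusions

The theorems bound the number of exceptional dimensions but do not identify them, and the implied constants are not computed. The exceptional set in the first assertion of Theorem 3 is infinite, because of the families of Habsieger and Stanton. Whether only finitely many zeros lie outside all the known families is not decided here.

## 10.0 References

1. Barrios, B. (2024). An upper bound for the generalized greatest common divisor of rational points. arXiv:2411.06050.
2. Bombieri, E. and J. Vaaler (1983). On Siegel's lemma. *Invent. Math.* 73.
3. Castryck, W., R. Cluckers, P. Dittmann and K. H. Nguyen (2020). The dimension growth conjecture, polynomial in the degree and without logarithmic factors. *Algebra Number Theory* 14. arXiv:1904.13109.
4. Chihara, L. and D. Stanton (1990). Zeros of generalized Krawtchouk polynomials. *J. Approx. Theory* 60.
5. Danforth, D. G. (1991). Total Recall in Distributive Associative Memories. RIACS Technical Report 91.03.
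6. Diaconis, P. and R. L. Graham (1985). The Radon transform on $\mathbb Z_2^k$. *Pacific J. Math.* 118.
7. Habsieger, L. and D. Stanton (1993). More zeros of Krawtchouk polynomials. *Graphs Combin.* 9.
8. Heo, J., Y.-H. Kiem and C.-h. Lee (2026). Integral zeros of Krawtchouk polynomials and quantum entanglements. arXiv:2611.08518.
9. Ingham, A. E. (1937). On the difference between consecutive primes. *Quart. J. Math.* 8.
10. Jutila, M. (1974). On numbers with a large prime factor II. *J. Indian Math. Soc.* 38.
11. Krasikov, I. and S. Litsyn (1996). On integral zeros of Krawtchouk polynomials. *J. Combin. Theory Ser. A* 74.
12. Matomäki, K., M. Radziwiłł, X. Shao, T. Tao and J. Teräväinen (2022). Singmaster's conjecture in the interior of Pascal's triangle. *Quart. J. Math.* 73. arXiv:2106.03335.
13. Sander, J. W. (1992). Prime power divisors of binomial coefficients. *J. Reine Angew. Math.* 430.
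14. Serre, J.-P. (1997). *Lectures on the Mordell–Weil Theorem*, third edition. Vieweg.
15. Silverman, J. H. (2005). Generalized greatest common divisors, divisibility sequences, and Vojta's conjecture for blowups. *Monatsh. Math.* 145.
16. Stroeker, R. J. and B. M. M. de Weger (1999). On integral zeroes of binary Krawtchouk polynomials. *Nieuw Arch. Wisk.* (4) 17.
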